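# A Finite-State Dichotomy for Turning Recognizers into Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Unique-hard attention transformers without position embeddings can generate every nonempty language that they can recognize. We ask how far this extends. Take any class of decidable languages that is closed under Boolean operations, the temporal operators "yesterday" and "historically," one-symbol lookahead, and the renaming or skipping of symbols. We prove that greedy decoding within the class can complete the completable prompts of each of its languages if and only if all its languages are regular. The same dichotomy holds for conditioning a unigram model on a language. For temporal logic with arbitrary decidable counting relations, which models position-free attention, it also holds for sampling and for Boolean generation. We then give unconditional separations for particular transformers. A two-layer softmax classifier recognizes an infinite language of which no computable Boolean autoregressor generates an infinite subset. For rightmost-hard attention with rational weights, a classifier of size $n$ can require an autoregressor of size $2^{n^{\Omega(1)}}$.

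## 1 Introduction

A transformer can be used as a *classifier*, which reads a string and judges it, or as an *autoregressor*, which writes a string one symbol at a time. Expressivity theory is mostly about the first use, and practice is mostly about the second. Yang et al. (2025a) asked which results transfer between them. For the temporal logics that capture unique-hard attention and fixed-precision softmax attention, they proved that every nonempty language with a classifier also has an autoregressor. In all the Boolean cases they examined, autoregression preserved or increased expressivity.

This paper asks which architectures can generate whatever they can recognize. The question matters whenever a language model is trained against a verifier of the same architecture, because it decides whether the model can represent a policy that satisfies the verifier.

We distinguish four senses of generating a language $K$. A model may complete prompts to strings of $K$ by *greedy* decoding or by *sampling*. It may compute the result of *conditioning* a unigram model on $K$. Or it may define $K$ as a *Boolean* autoregressor. None of these allows a hidden chain of thought.

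We also abstract away from particular networks. An *architecture* is any class of decidable languages that supports Boolean operations, the temporal operators $\mathbf Y$ and $\mathbf H$, one-symbol lookahead, and the renaming or skipping of symbols. It is *finite-state* if all its languages are regular. Our main result (Theorem 6) is the following.

> An architecture generates all its nonempty languages greedily if and only if it generates them all by conditioning, if and only if it is finite-state.

So a single nonregular language, of any kind, makes recognition outrun greedy generation. The proof turns the generator against itself. A generator that always finishes its output is a countdown timer, and nonregularity forces the countdowns to be arbitrarily long. A second generator can be made to compare two countdowns. This yields counters, and a third generator would then have to solve an undecidable problem.

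For temporal logic extended with arbitrary decidable counting relations, the dichotomy holds in all four senses (Theorem 12). Within that family, this is an exact converse to the result of Yang et al. (2025a). We also prove stronger separations for softmax transformers (SMATs) and unique-hard attention transformers (UHATs). These results, shown in Table 1, use no complexity-theoretic assumption.

| Classifiers | Can their languages be generated? | Result |
|---|---|---|
| finite-state architectures | yes, within the architecture, in all four senses | Lemma 7 |
| all other architectures | not all within the architecture, greedily or by conditioning | Theorem 6 |
| $\mathsf{LTL}[\mathcal R]$, if not finite-state | not all within the logic, in any of the four senses | Theorem 12 |
| $\mathsf{TL}[\#]$ of depth 1 | yes, by Boolean autoregressors of depth 1 | Proposition 17 |
| $\mathsf{TL}[\#]$ of depth 2; two-layer SMATs | for one infinite language, computable Boolean autoregressors generate only finite subsets | Theorem 14 |
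| rightmost UHATs | the size can grow from $n$ to $2^{n^{\Omega(1)}}$ | Corollary 19 |
| UHATs with position embeddings $(i,i^2)$ | not all by such UHATs, even with polynomially long completions | Corollary 19 |

*Table 1: Summary of results.*

Section 2 fixes notation. Section 3 defines the transformers and the four senses of generation, and Section 4 defines architectures and the counting logics. Section 5 proves the results.

## 2 Preliminaries

Alphabets are finite and nonempty. The markers BOS and EOS lie outside them. We write $\epsilon$ for the empty string, $[N]$ for $\{1,\dots,N\}$, and $\mathbb I\{\cdot\}$ for an indicator.

Let $K\subseteq\Sigma^*$. A **completion** of a prompt $u$ is a string $v$ with $uv\in K$. The prompt is **viable** if it has a completion. A symbol $\sigma\in\Sigma$ is **forced** after $u$ if $u$ is viable and every completion of $u$ begins with $\sigma$.

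Two strings are **Nerode equivalent** if they have the same completions. By the Myhill–Nerode theorem, $K$ is regular exactly when there are finitely many equivalence classes.

We use two classical facts. Deterministic counter machines, with increments, decrements and zero tests, compute all partial computable functions (Minsky, 1967). There is a partial computable function $f\colon\mathbb N\to\{0,1\}$ that has no total computable extension (see Soare, 2016).

A **program** is a bit string for a fixed efficient universal machine, and can be padded to any greater length. Symbols are passed to programs as numbers.

## 3 Transformer Language Models

### 3.1 Transformers

All our transformers prepend BOS to the input at position 0 and use future masking.

A **UHAT** has rational weights, ReLU feed-forward networks and no layer normalization. Each head at position $i$ copies the value from the rightmost highest-scoring position $j<i$. There are no position embeddings unless we say so. The **size** of a UHAT is the bit length of its description. UHATs recognize exactly the languages of past linear temporal logic, $\mathsf{LTL}$ (Yang et al., 2024).

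A **SMAT** has real weights and softmax attention over the positions $j\le i$. Its feed-forward networks use ReLU or GELU. It may use layer normalization with a positive stabilizing constant. It may also use arbitrary real position embeddings whose entries at position $i$ are bounded by a polynomial in $i$.

As a classifier, a transformer accepts when an affine function of its last state is nonnegative. As an autoregressor, it applies an affine map to its last state. This is followed by a softmax in the real-weighted case, and by thresholds in the Boolean case.

### 3.2 Autoregressive Models

A **language model** $p$ assigns to each $u\in\Sigma^*$ a probability distribution $p(\cdot\mid u)$ on $\Sigma\cup\{\text{EOS}\}$. Sampling appends symbols drawn from $p$ until EOS is drawn. Greedy decoding always takes the most probable symbol, breaking ties by a fixed order. A **unigram model** $\pi$ gives each $\sigma\in\Sigma\cup\{\text{EOS}\}$ a fixed probability $\pi_\sigma>0$.

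A **Boolean autoregressor** $r$ assigns to each $u$ a set $r(u)\subseteq\Sigma\cup\{\text{EOS}\}$ of allowed symbols. As in Yang et al. (2025a), it must have no dead ends: from every $u$, some sequence of allowed symbols ends in EOS. It defines the set of strings $w$ for which every symbol of $w\,\text{EOS}$ is allowed in turn.

**Definition 1.** A family of models **generates** a nonempty language $K$

- **greedily**, if greedy decoding of one of its language models returns a completion of every viable prompt;
- **by sampling**, if one of its language models returns a completion of every viable prompt with probability greater than $1/2$;
- **by conditioning**, if for every unigram model $\pi$, one of its language models defines the string distribution $\pi(\cdot\mid K)$;
- **in the Boolean sense**, if one of its Boolean autoregressors defines $K$.

Greedy generation asks for very little. One valid completion per prompt is enough, and it may be arbitrarily long.

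## 4 Other Formalisms

### 4.1 Architectures

We describe a family of networks by the yes/no tests that it can apply to the string read so far.

**Definition 2.** An **architecture** $\mathcal C$ assigns to every alphabet $\Sigma$ a set of decidable languages over $\Sigma$, subject to three conditions.

- **(A1) Temporal connectives.** The set contains $\{\epsilon\}$ and each $\Sigma^*\sigma$. It is closed under Boolean operations and under
$$\mathbf YK=K\Sigma,\qquad \mathbf HK=\{w:\text{every prefix of $w$, including $\epsilon$ and $w$, is in }K\}.$$
- **(A2) Lookahead.** It is closed under $\mathrm{next}_\sigma K=\{w:w\sigma\in K\}$.
- **(A3) Renaming and skipping.** Let $h\colon\Gamma\to\Sigma\cup\{\epsilon\}$, extended to strings symbol by symbol. If $K\subseteq\Sigma^*$ is in $\mathcal C$, then so is $h^{-1}(K)\subseteq\Gamma^*$.

The architecture is **finite-state** if all its languages are regular.

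The operators in (A1) and (A2) are those that Yang et al. (2025a) use to pass between classifiers and autoregressors, apart from their prefix operator. Condition (A3) says that a network can ignore designated tokens.

The languages of UHATs form an architecture. So do the regular languages, logarithmic space, and polynomial time. Models with position embeddings need not satisfy (A3), and we treat them separately in Sections 5.3 and 5.4.

**Definition 3.** A language model $p$ **belongs to** $\mathcal C$ if each set $\{u:p(\sigma\mid u)\ge p(\tau\mid u)\}$ is in $\mathcal C$. A Boolean autoregressor $r$ belongs to $\mathcal C$ if each set $\{u:\sigma\in r(u)\}$ is in $\mathcal C$. A **policy** is a function $g\colon\Sigma^*\to\Sigma\cup\{\text{EOS}\}$, and it belongs to $\mathcal C$ if each set $g^{-1}(\sigma)$ is in $\mathcal C$.

For a network, the first condition only says that comparing two logits is a classification. It puts no other restriction on the probabilities. By (A1), greedy decoding of a language model in $\mathcal C$ is a policy in $\mathcal C$. Every policy in $\mathcal C$ is computable.

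### 4.2 Temporal Logic with Counting

Formulas of $\mathsf{LTL}$ are built from symbols, BOS, Boolean connectives, $\mathbf Y$ and $\mathbf S$. The formula $\mathbf Y\phi$ holds at position $i$ if $i>0$ and $\phi$ holds at $i-1$. The formula $\phi\,\mathbf S\,\psi$ holds at $i$ if $\psi$ holds at some $j\le i$ and $\phi$ holds at all positions in $(j,i]$. The operator $\mathbf H$ is definable from $\mathbf S$. A formula defines the strings at whose last position it holds.

The term $\#\phi$ counts the positions among $1,\dots,i$ where $\phi$ holds. Let $\mathcal R$ be any set of decidable relations on $\mathbb N$. The logic $\mathsf{LTL}[\mathcal R]$ adds to $\mathsf{LTL}$ the formulas
$$R(\#\phi_1+c_1,\dots,\#\phi_k+c_k),\qquad R\in\mathcal R,\quad c_j\in\mathbb N,$$
which may be nested.

This logic models the addition of arbitrary position-free attention rules to UHATs. Suppose that activations are rounded to a finite set, and that a head applies any computable rule to its query and to the multiset of visible key–value pairs. Then each possible output of the head is described by a decidable relation on counts. Softmax, sigmoid and average-hard attention all have this form.

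**Proposition 4.** *Every $\mathsf{LTL}[\mathcal R]$ is an architecture.*

*Proof.* See Appendix A. ∎

The logic $\mathsf{TL}[\#]$, also called C-RASP, has only symbols, Boolean connectives, and linear inequalities between counts and integer constants. The **depth** of a formula is the nesting depth of $\#$. It corresponds to the number of layers in softmax transformers that round outside attention (Yang et al., 2025b). This logic lacks $\mathbf Y$, and we treat it directly in Section 5.3.

### 4.3 Guarded Automata

We will build classifiers using the following device. A **guarded automaton** over $\mathcal C$ is a finite directed multigraph with an initial vertex and some other, accepting, vertices. Its set of edges $\Gamma$ is its alphabet.

The automaton has finitely many **tracks**, which are strings over an alphabet $\Sigma$ and start empty. Taking an edge $\gamma$ appends a fixed $h_j(\gamma)\in\Sigma\cup\{\epsilon\}$ to track $j$. Each edge also has a **guard** $G_\gamma\subseteq\Gamma^*$ in $\mathcal C$, which must contain the string of edges taken before it. The language of the automaton is the set of paths from the initial vertex to an accepting vertex that respect all guards.

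**Lemma 5.** *The language of a guarded automaton over $\mathcal C$ is in $\mathcal C$. For every $K\in\mathcal C$, the test "track $j$ is in $K$" may be used in guards.*

*Proof.* For a vertex $q$, let $\mathrm{At}_q$ say that the last edge enters $q$, or that the string is empty and $q$ is initial. The language is
$$\Big(\bigvee_{q\text{ accepting}}\mathrm{At}_q\Big)\wedge\mathbf H\bigwedge_{\gamma\in\Gamma}\Big(\gamma\to\mathbf Y\big(\mathrm{At}_{\mathrm{source}(\gamma)}\wedge G_\gamma\big)\Big),$$
which is in $\mathcal C$ by (A1). The test on track $j$ is $h_j^{-1}(K)$, which is in $\mathcal C$ by (A3). ∎

We write $\Pi=(\Sigma\cup\{\epsilon\})^2$ for the alphabet of all ways to append to two tracks. A string $w\in\Pi^*$ writes $h_1(w)$ on the first track and $h_2(w)$ on the second.

## 5 Expressivity Results

Section 5.1 proves the general dichotomy, and Section 5.2 extends it to all four senses for the counting logics. Section 5.3 shows how badly generation fails for softmax classifiers. Section 5.4 turns to hard attention and to completions of polynomial length.

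### 5.1 The Dichotomy

**Theorem 6.** *For every architecture $\mathcal C$, the following are equivalent.*

1. *$\mathcal C$ is finite-state.*
2. *$\mathcal C$ generates each of its nonempty languages by conditioning.*
3. *$\mathcal C$ generates each of its nonempty languages greedily.*

We begin with the two easier implications.

**Lemma 7.** *Let $K\in\mathcal C$ be nonempty. (a) If $\mathcal C$ generates $K$ by conditioning, then it generates $K$ greedily. (b) If $K$ is regular, then $\mathcal C$ generates $K$ in all four senses.*

*Proof.* For a unigram model $\pi$, let $Z(u)\le1$ be the probability that a string drawn from $\pi$ is a completion of $u$. Then $u$ is viable exactly when $Z(u)>0$. A language model defines $\pi(\cdot\mid K)$ exactly when, at every viable $u$,
$$p(\sigma\mid u)=\frac{\pi_\sigma Z(u\sigma)}{Z(u)},\qquad p(\text{EOS}\mid u)=\frac{\pi_{\text{EOS}}\,\mathbb I\{u\in K\}}{Z(u)}.\tag{1}$$

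(a) Take $\pi_\sigma=1/(2(|\Sigma|+1))$ for all $\sigma\in\Sigma$. The greedy choice has probability at least $1/(|\Sigma|+1)$. If that choice is a symbol $\sigma\in\Sigma$, then (1) gives $Z(u\sigma)\ge2Z(u)$. Since $Z\le1$, greedy decoding from a viable prompt eventually chooses EOS. By (1), the string is then in $K$.

(b) Finitely many suffixes $z$ separate the Nerode classes of $K$. Each class is therefore a Boolean combination of sets $\{u:uz\in K\}$, and these are in $\mathcal C$ by (A2).

Define $p$ by (1) on viable prompts, and let it output EOS on all others. Then $p(\cdot\mid u)$ depends only on the Nerode class of $u$, so $p$ belongs to $\mathcal C$. It completes every viable prompt with probability 1. Allowing exactly the symbols of positive probability gives a Boolean autoregressor for $K$. Greedy generation follows from (a). ∎

The remaining implication rests on two notions.

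We say that $\mathcal C$ has **foresight** if, for every $K\in\mathcal C$, some policy in $\mathcal C$ outputs $\sigma$ whenever $\sigma$ is forced.

For a policy $g$, let $t(u)\in\mathbb N\cup\{\infty\}$ be the number of symbols that $g$ appends to $u$ before it outputs EOS. We call $g$ a **timer** if $t$ takes arbitrarily large finite values. To **advance** a string $u$ is to append $g(u)$, which is permitted only when $g(u)\ne\text{EOS}$. Advancing lowers a finite value of $t$ by exactly one. Hence a timer takes every value in $\mathbb N$.

**Lemma 8.** *If $\mathcal C$ generates each of its nonempty languages in at least one of the four senses, then it has foresight.*

*Proof.* Let $\sigma$ be forced after $u$. A greedy completion of $u$ begins with $\sigma$. A model that generates by sampling or by conditioning has $p(\sigma\mid u)>1/2$, so its greedy policy also outputs $\sigma$.

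Now let $r$ be a Boolean autoregressor for $K$. All symbols of $u$ are allowed, because $u$ is viable. Since $r$ has no dead ends, each element of $r(u)$ leads to a string of $K$. So $r(u)=\{\sigma\}$, and the policy that takes the first allowed symbol outputs $\sigma$. ∎

**Lemma 9.** *If $\mathcal C$ generates each of its nonempty languages greedily and contains a nonregular language, then it contains a timer.*

*Proof.* Let $K\in\mathcal C$ be nonregular. Form a guarded automaton with two tracks and vertices $s,v,f$, where $s$ is initial and $f$ is accepting. It has:

- a loop at $s$ for each element of $\Pi$;
- an edge named $?$ from $s$ to $v$;
- a loop at $v$ for each $\sigma\in\Sigma$, which appends $\sigma$ to both tracks;
- an edge from $v$ to $f$, guarded by "exactly one track is in $K$."

Its language is nonempty and lies in $\mathcal C$. Let $g$ be a greedy policy that completes its viable prompts.

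Take any Nerode-inequivalent strings $u_1,u_2$, and let $w\in\Pi^*$ write them on the two tracks. The prompt $w?$ is viable, so $t(w?)$ is finite. The completion that $g$ produces spells a suffix of length $t(w?)-1$ that separates $u_1$ from $u_2$.

Suppose that these values of $t$ were bounded by $m$. Then the Nerode class of a string would be determined by its completions of length less than $m$. There would be finitely many classes, contrary to assumption. So $g$ is a timer. ∎

A track can only move forward, so running two timers to the end in order to compare them destroys their values. Foresight lets us learn the result of that comparison without carrying it out.

**Lemma 10.** *Let $\mathcal C$ have foresight, and let $g$ be a policy in $\mathcal C$. There is a language $E\subseteq\Pi^*$ in $\mathcal C$ such that, whenever $t(h_1(w))$ and $t(h_2(w))$ are both finite,*
$$w\in E\iff t(h_1(w))=t(h_2(w)).$$

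*Proof.* Form a guarded automaton with two tracks and vertices $s,s',v_0,v_1,f$, where $s$ is initial and $f$ is accepting. It has:

- a loop at $s$ for each element of $\Pi$;
- an edge $?$ from $s$ to $s'$, and edges named $0$ and $1$ from $s'$ to $v_0$ and $v_1$;
- loops at $v_0$ and at $v_1$ that advance both tracks together. There is one loop for each $(\sigma,\tau)\in\Sigma^2$, guarded by "$g$ outputs $\sigma$ on track 1 and $\tau$ on track 2";
- an edge from $v_1$ to $f$, guarded by "$g$ outputs EOS on both tracks";
- an edge from $v_0$ to $f$, guarded by "$g$ outputs EOS on exactly one track."

Let $w\in\Pi^*$ give finite values $t_1$ and $t_2$. After $w?b$, the only available path takes $\min(t_1,t_2)$ loops. It can then reach $f$ if and only if $b=\mathbb I\{t_1=t_2\}$. This bit is therefore forced after $w?$.

Let $g'$ be the policy that foresight provides for the language of this automaton, and put $E=\{w\in\Pi^*:g'(w?)=1\}$. Then $E\in\mathcal C$ by (A2), and by (A3) applied to the inclusion of $\Pi$ in the set of edges. ∎

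**Proposition 11.** *No architecture has both foresight and a timer.*

*Proof.* Suppose that $\mathcal C$ has foresight and a timer $g$, and take $E$ from Lemma 10. In any guarded automaton, we can apply (A3) to $E$ and the map $\gamma\mapsto(h_i(\gamma),h_j(\gamma))$. This gives a guard that tests whether tracks $i$ and $j$ have the same value of $t$. The test is correct whenever both values are finite.

Let $M$ be a deterministic counter machine computing a partial function $f\colon\mathbb N\to\{0,1\}$ that has no total computable extension. It receives its input in counter 1.

We construct a guarded automaton with an input track $I$, a check track $C$, and two tracks $P_j,N_j$ for each counter $j$ of $M$. The value of counter $j$ will be
$$t(N_j)-t(P_j).$$
The automaton passes through five phases.

1. It writes an arbitrary string $u$ on $I$. It then takes an edge $?$, followed by one of two edges $b\in\{0,1\}$. The two edges lead to separate copies of the remaining phases.
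2. It writes one arbitrary string $z$ simultaneously on $C$ and on all $P_j$ and $N_j$.
3. It advances $C$ until $g$ outputs EOS on $C$.
4. It advances $I$ and $P_1$ together until $g$ outputs EOS on $I$.
5. It follows the control graph of $M$. An increment of counter $j$ advances $P_j$. A zero test checks that $t(N_j)=t(P_j)$. A decrement checks that $t(N_j)\ne t(P_j)$ and advances $N_j$. The automaton accepts if $M$ halts with output $b$.

By Lemma 5, its language $K$ is in $\mathcal C$. Identify $u$ with the path that writes it on $I$. We claim that if $t(u)=e$ is finite, then
$$u?b\text{ is viable for }K\iff f(e)=b.\tag{2}$$

First consider an accepting path that extends $u?b$. It finishes phase 3, so $t(z)$ is finite. All counter tracks therefore have finite values from then on, and every comparison is correct. The counters are zero after phase 2, and phase 4 raises counter 1 to $e$. Phase 5 is then the computation of $M$ on $e$. Hence $f(e)=b$.

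Conversely, suppose that $M$ outputs $b$ on input $e$ after $m$ steps. Since $g$ is a timer, we can choose $z$ with $e+m\le t(z)<\infty$. No counter track is advanced more than $e+m$ times, so no advance is blocked, and the path accepts. This proves (2). Note that $z$ is chosen after $b$, so the prompt reveals no bound on $m$.

Let $g''$ be the policy that foresight provides for $K$. Given $e$, we can compute a string $u_e$ with $t(u_e)=e$ by exhaustive search. Such a string exists, and the condition can be checked by running $g$ for at most $e+1$ steps. By (2), whenever $f(e)$ is defined, it is forced after $u_e?$. Thus $e\mapsto\mathbb I\{g''(u_e?)=1\}$ is a total computable extension of $f$, which is a contradiction. ∎

*Proof of Theorem 6.* Lemma 7 gives $1\Rightarrow2\Rightarrow3$. If 3 holds and 1 fails, then $\mathcal C$ has foresight by Lemma 8 and a timer by Lemma 9. This contradicts Proposition 11. ∎

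### 5.2 Position-Free Attention

Greedy decoding was needed only to obtain a timer. In the counting logics, nonregularity supplies one directly.

**Theorem 12.** *Let $\mathcal R$ be any set of decidable relations on $\mathbb N$. If $\mathsf{LTL}[\mathcal R]$ is finite-state, it generates all its nonempty languages in all four senses. Otherwise, it has a nonempty language that it generates in none of the four senses.*

*Proof.* The first claim follows from Proposition 4 and Lemma 7. For the second, by Lemma 8 and Proposition 11, it suffices to find a timer.

For $R\in\mathcal R$ of arity $k$, let $K_R\subseteq\{a_1,\dots,a_k\}^*$ be defined by $R(\#a_1,\dots,\#a_k)$. If $K_R$ is regular, then $R$ depends on each argument only up to a threshold and modulo a period. If this holds for all $R$, a finite automaton can maintain the reduced counts and the truth values of all subformulas of any formula. So, as the logic is not finite-state, some $K=K_R$ is nonregular.

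For each symbol $a$, consider the set of infinite binary sequences
$$S_a=\big\{(\mathbb I\{ua^n\in K\})_{n\ge0}:u\in\Sigma^*\big\}.$$
It is closed under the shift. If it is finite, then two powers of the shift agree on it. That is, there are $m<m'$ such that $ua^m\in K\iff ua^{m'}\in K$ for all $u$. Membership in $K$ does not depend on the order of symbols, so if this held for every $a$, then $K$ would be regular. Hence some $S_a$ is infinite. By the pigeonhole principle, it contains distinct sequences that agree on arbitrarily long initial segments.

Define a policy over $\Pi$ that outputs EOS if exactly one track is in $K$, and outputs $(a,a)$ otherwise. It belongs to the architecture by (A1) and (A3). Its running time is the first index at which the sequences of the two tracks differ. So it is a timer. ∎

### 5.3 Softmax Transformers

Yang et al. (2025a) observe that $\mathsf{TL}[\#]$ gains power as an autoregressor. It also loses power. It recognizes $\{a^{2n}b^n:n\ge0\}$, and an autoregressor for this language must allow $b$ after $a^m$, for $m\ge1$, exactly when $m$ is even. But on the strings $a^m$, induction shows that every count is eventually affine in $m$ and every formula is eventually constant.

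Modular counting would repair this example. We now show that no computable extension repairs all examples.

A **counter program** is a finite directed multigraph without self-loops, with an initial vertex and a different accepting vertex. Each edge increments a counter, decrements a counter, tests a counter for zero, or does nothing. A **run** is a path from the initial vertex along which the counters, starting from zero, stay nonnegative and all zero tests succeed. The **run language** consists of the runs that end at the accepting vertex, viewed as strings of edges.

**Lemma 13.** *Every run language is defined by a $\mathsf{TL}[\#]$ formula of depth 2. It is also recognized by a two-layer SMAT with uniform attention, rational weights and no position embeddings.*

*Proof.* For each vertex $q$ and counter $j$, put
$$x_q=\mathbb I\{q\text{ is initial}\}+\#(\text{enters }q)-\#(\text{leaves }q),\qquad c_j=\#(\text{increments }j)-\#(\text{decrements }j).$$
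Let $V$ say that all $x_q$ and $c_j$ are nonnegative, and that $c_j\le0$ if the current edge tests counter $j$.

After a path that ends at $q'$, the vector $(x_q)_q$ is the indicator of $q'$. An edge that leaves any $q\ne q'$ then makes $x_q=-1$, since it is not a self-loop. By induction, a string is a run exactly when $V$ holds at all its positions. The run language is thus defined by $(\#\neg V=0)\wedge F$, where $F$ says that the current edge enters the accepting vertex.

In the SMAT, uniform attention at position $i$ computes $x_q/(i+1)$ and $c_j/(i+1)$, with BOS supplying the constant term. The feed-forward network computes
$$v_i=\sum_q\mathrm{ReLU}\Big(\frac{-x_q}{i+1}\Big)+\sum_j\mathrm{ReLU}\Big(\frac{-c_j}{i+1}\Big)+\sum_j\mathrm{ReLU}\Big(\frac{c_j}{i+1}-1+\mathbb I\{w_i\text{ tests }j\}\Big).$$
This is nonnegative, and it is zero exactly when $V$ holds. The second layer computes the average $\bar v$ of the $v_i$. The classifier accepts when $\mathbb I\{F\}-1-\bar v\ge0$. ∎

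**Theorem 14.** *There is an infinite run language $K$ with the following properties.*

*(a) Every computable Boolean autoregressor whose language is contained in $K$ defines a finite language.*

*(b) If a language model outputs a string of $K$ with probability 1, and it is decidable whether $p(\sigma\mid u)>0$, then the model can output only finitely many strings.*

*Proof.* Fix a computable enumeration of an undecidable set of natural numbers, and let $\alpha$ be the characteristic sequence of that set. Let $\alpha_n$ be the first $n$ bits of the characteristic sequence of the elements enumerated within $n$ steps. Then $\alpha_n$ is computable from $n$, and $\alpha_n$ converges to $\alpha$ bit by bit.

Our counter program has one nondeterministic vertex, with three outgoing edges named $0$, $1$ and *stop*. After $0$ or $1$, it appends that bit to a string $x$, stored as a number, and returns to the same vertex. After *stop*, it decides whether $x=\alpha_{|x|}$ and accepts if so. Both subroutines are deterministic and terminate.

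So $K$ contains exactly one run $\kappa_n$ for each $n$. These runs converge, symbol by symbol, to the infinite run $\kappa$ that guesses $\alpha$ and never stops.

In both (a) and (b), the model generates a set $K'\subseteq K$ whose set of prefixes $T$ is decidable. Indeed, $T$ consists of the strings whose symbols are all allowed, or all have positive probability.

Suppose that $K'$ is infinite. By convergence, every prefix of $\kappa$ is in $T$, and every other string has only finitely many extensions in $T$. Given $m$, search for an $\ell\ge m$ such that all strings of length $\ell$ in $T$ have the same first $m$ symbols. Such an $\ell$ exists, and the common symbols are those of $\kappa$. This computes $\kappa$, and therefore $\alpha$, which is a contradiction. ∎

The next result allows errors, advice and hidden computation.

**Theorem 15.** *Fix an integer $c\ge1$ and a computable function $T\colon\mathbb N\to\mathbb N$. There is a run language with, for every $N\ge1$, a set $U_N$ of prompts of length $O(N)$, each having exactly one completion, such that the following holds. Given a uniformly random prompt from $U_N$, a randomized program of at most $N^c$ bits that runs for at most $T(N)$ steps outputs the first $2N+1$ symbols of the completion with probability less than $4/N$.*

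*Proof.* Put $k=c+1$. The front end of the counter program loads numbers $N,x_1,\dots,x_k,y$, in that order. Each number is loaded by traversing a two-edge cycle that many times and then taking an exit edge. We number these edges first, so their encodings do not depend on the rest of the program. Let $U_N$ consist of the paths that load $N$ and some $x\in[N]^k$.

For a program $P$ and $y\in[N]$, let $q_P(y\mid x)$ be the probability that, on this prompt and within $T(N)$ steps, $P$ outputs a string beginning with the path that loads $y$. These are computable rational numbers, and $\sum_yq_P(y\mid x)\le1$.

Choose $f_N\colon[N]^k\to[N]$ uniformly at random. The variables $X_x=q_P(f_N(x)\mid x)$ are independent, lie in $[0,1]$, and have mean at most $1/N$. Using $2^X\le1+X$ on $[0,1]$, we get
$$\mathbb E\,2^{\sum_xX_x}\le(1+1/N)^{N^{c+1}}\le2^{2N^c}.$$
By Markov's inequality, $\sum_xX_x\ge4N^c$ has probability at most $2^{-2N^c}$. There are fewer than $2^{N^c+1}$ programs of at most $N^c$ bits. So some $f_N$ satisfies $N^{-k}\sum_xX_x<4/N$ for all of them at once. The first such $f_N$ is computable from $N$ by exhaustive search.

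Let the back end of the counter program check deterministically that $x\in[N]^k$ and $y=f_N(x)$, taking at least $2N$ steps. Each prompt in $U_N$ then has one completion. Its first $2N+1$ symbols contain the whole path that loads $f_N(x)$. ∎

A **chain of thought** consists of tokens from an additional vocabulary, which are deleted before the output is checked.

**Corollary 16.** *For every integer $d\ge1$, there is a two-layer SMAT classifier, with sets $U_N$ of viable prompts of length $O(N)$, such that the following holds. Every fixed SMAT language model, sampling with at most $N^d$ tokens of chain of thought, completes a random prompt from $U_N$ with probability $O(1/N)$.*

*Proof.* Apply Lemma 13 and Theorem 15 with $c=d+1$ and $T(N)=2^N$. The model produces its first $2N+1$ visible symbols in contexts of length at most $m=\Theta(N^d)$.

On such contexts, each layer maps polynomially bounded inputs to polynomially bounded outputs. On that range it is also Lipschitz in its inputs and weights, with a constant polynomial in $m$. The depth is fixed. Therefore rounding the weights and the first $m+1$ position embeddings to $O(\log m)$ bits lets a program sample each token with total variation error at most $1/m^2$.

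This program has $O(m\log m)$ bits and runs in polynomial time, so Theorem 15 applies to it for large $N$. The model's probability of success is at most $4/N+1/m$. ∎

In the Boolean sense, depth two is the least depth at which generation fails.

**Proposition 17.** *Every nonempty language defined by a $\mathsf{TL}[\#]$ formula of depth at most 1 is defined by a Boolean autoregressor whose tests have depth at most 1.*

*Proof.* Membership in such a language $K$ depends only on the symbol counts and the last symbol. So whether $u$ has a nonempty completion depends only on the count vector of $u$. Let $D$ be the set of count vectors for which it does.

The set $D$ is downward closed, because missing symbols can be appended first. By Dickson's lemma, its complement has finitely many minimal elements. Thus $D$ is a Boolean combination of tests $\#\sigma\ge c$.

Allow $\sigma$ after $u$ if $u\sigma\in K$ or the count vector of $u\sigma$ is in $D$. Allow EOS if $u\in K$ or nothing else is allowed. These tests have depth at most 1, since appending a known symbol only shifts counts by constants. A symbol $\sigma$ is allowed exactly when $u\sigma$ is viable. So the autoregressor has no dead ends and defines $K$. ∎

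### 5.4 Unique Hard Attention Transformers

The completions used so far can be extremely long. We now separate recognition from generation using completions of polynomial length. This also shows that the conversion of Yang et al. (2025a) must be expensive for UHATs.

Call a language model **$(S,c)$-cheap** if some deterministic program of at most $S$ bits approximates each $p(\sigma\mid u)$ to within $1/6$, in at most $S^c$ steps, whenever $|u|\le S^2$. Say that a viable prompt **defeats** the model if all its completions begin with one string $v$, and the model continues the prompt with $v$ with probability at most $(2/3)^S$.

**Theorem 18.** *Fix an integer $c\ge1$.*

*(a) For all large $S$, there is a language $K_S$ over a fixed alphabet, recognized by a UHAT of size $(\log S)^{O(1)}$, such that every $(S,c)$-cheap model is defeated by some prompt. All strings in $K_S$ have length $S^{O(1)}$.*

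*(b) There is a single language $K$, recognized by a UHAT with position embeddings $(i,i^2)$, such that for all large $S$, every $(S,c)$-cheap model is defeated by a prompt of length $O(S)$ that has a completion of length $S^{O(1)}$.*

*Proof.* Appendix B gives the full proof. The prompt contains the program of the model. The only valid continuation consists of $S$ bits that the model finds unlikely, followed by a computation tableau certifying that these bits were chosen correctly. Checking the tableau requires only one nonlocal lookup per cell. ∎

**Corollary 19.** *For a suitable absolute constant $c$, the languages of Theorem 18 have the following properties.*

*(a) For large $S$, every UHAT autoregressor that generates $K_S$, in any of the four senses, has size greater than $S/2$. Thus classifiers of size $n$ can require autoregressors of size $2^{n^{\Omega(1)}}$.*

*(b) No UHAT with position embeddings $(i,i^2)$ generates $K$ in any of the four senses.*

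*Proof.* All values computed by a UHAT have bit length polynomial in its size (Bergsträßer et al., 2025, Proposition 12). So a UHAT of size at most $S/2$ can be evaluated on contexts of length at most $S^2$ in time polynomial in $S$, with an absolute exponent. For large $S$, the same is true of any fixed UHAT with embeddings $(i,i^2)$, since its values have $O(\log S)$ bits.

Hence, for a suitable $c$, three language models derived from such a UHAT are $(S,c)$-cheap:

- its softmax distribution;
- the point mass on its greedy choice;
- the uniform distribution on its allowed symbols, in the Boolean case.

If the UHAT generates the language, the relevant one of these gives probability greater than $1/2$ to any string that begins all completions of a viable prompt. This contradicts Theorem 18. ∎

For temporal formulas, Yang et al. (2025a) prove conditional lower bounds on the time needed to construct the prefix formula, and leave its size open. A superpolynomial size bound there would imply that $\mathsf{PSPACE}$ lacks polynomial-size Boolean formulas, because viability is computable in polynomial space from the truth values of the subformulas. Corollary 19 settles the corresponding question for the transformers themselves.

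## 6 Related Work

The closest precedent for Theorem 6 comes from formal language theory. Zetzsche et al. (2017) show that Boolean operations and rational transductions build the entire arithmetical hierarchy from any nonregular language. The idea of extracting counters from infinitely many Nerode classes is theirs. Bès (2013) proves a related dichotomy for monadic second-order logic with cardinality relations. Both settings allow existential quantification over annotations of the whole string. Our architectures need not allow this, and the languages of UHATs are not closed under it. We can quantify only over the future, and only by calling a generator. The timer and the comparison of Lemma 10 take the place of the missing quantifier.

Lin et al. (2021) showed that efficiently scored strings can have intractable next-symbol probabilities. Their separation for nonuniform models assumes $\mathsf{NP}\not\subseteq\mathsf{P/poly}$. Arnon et al. (2026) and Mazor et al. (2026) give cryptographic obstacles to sequential generation. These results concern general efficient computation. They do not determine which restricted architectures escape the obstacle.

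For transformers, Yang et al. (2026) prove that emptiness is undecidable for C-RASP of depth two, and Jiang et al. (2025) simulate counter machines by C-RASP with chain of thought. Lemma 13 is an encoding in the same spirit. Theorems 14 and 15 combine it with classical arguments about isolated paths in computable trees and about counting programs. A recent preprint (arXiv:2612.19070) gives a computable function that no real-weight softmax transformer computes without chain of thought. In Corollary 16, the hardness holds on average and with a fixed polynomial budget of chain of thought, and the task is posed by a two-layer classifier.

Bergsträßer et al. (2025) show that UHATs are exponentially more succinct than temporal formulas and fixed-precision recurrent networks. Appendix B borrows their method of addressing tableau cells. Corollary 19 shows that UHAT classifiers are also exponentially more succinct than UHAT autoregressors.

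## 7 Discussion

For architectures in the sense of Definition 2, greedy generation and conditioning keep up with recognition exactly in the finite-state case. Beyond that case, constructing a classifier is not enough to show that a language model exists. Within it, the language model may be exponentially larger. This bears on training against a verifier. With a binary reward, $\pi(\cdot\mid K)$ is the limit of the optimal KL-regularized policy as the penalty tends to zero. Theorem 6 shows that this target can lie outside the architecture even when the base model is a unigram model.

These are statements about worst-case languages, and the languages we construct are artificial. The softmax classifier of Lemma 13 must also resolve differences of order $1/n^2$ on strings of length $n$. An unbounded chain of thought removes the obstacle for any model that can use it to search for a completion.

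One case remains open. For a general architecture, we proved the dichotomy for greedy decoding and conditioning. For sampling and Boolean generation, we proved failure only when the architecture contains a timer. This covers every nonregular $\mathsf{LTL}[\mathcal R]$. We do not know whether a nonregular architecture without a timer can generate all its languages in one of those two senses.

## References

Gal Arnon, Andrej Bogdanov, Paul Lou, Giulio Malavolta, Alon Rosen, and Lorenzo Taschin. Limitations on autoregressive token generation via sequential sampling. arXiv:2610.14615, 2026.

Pascal Bergsträßer, Ryan Cotterell, and Anthony W. Lin. Transformers are inherently succinct. arXiv:2510.19315, 2025.

Alexis Bès. Expansions of MSO by cardinality relations. *Logical Methods in Computer Science*, 9(4), 2013.

*Computable functions not realized by transformers without CoT.* arXiv:2612.19070, 2026.

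Hongjian Jiang, Michael Hahn, Georg Zetzsche, and Anthony W. Lin. Softmax transformers are Turing-complete. arXiv preprint, 2025.

Chu-Cheng Lin, Aaron Jaech, Xin Li, Matthew R. Gormley, and Jason Eisner. Limitations of autoregressive models and their alternatives. In *NAACL*, 2021.

Noam Mazor, Andrew Morgan, and Rafael Pass. Language modeling is monotone compression. arXiv:2610.11031, 2026.

Marvin Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

Robert I. Soare. *Turing Computability: Theory and Applications*. Springer, 2016.

Andy Yang, David Chiang, and Dana Angluin. Masked hard-attention transformers recognize exactly the star-free languages. In *NeurIPS*, 2024.

Andy Yang, Anej Svete, Jiaoda Li, Anthony W. Lin, Jonathan Rawski, Ryan Cotterell, and David Chiang. Probability distributions computed by autoregressive transformers. arXiv preprint, October 2025a.

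Andy Yang, Michaël Cadilhac, and David Chiang. Knee-deep in C-RASP: A transformer depth hierarchy. In *NeurIPS*, 2025b.

Andy Yang, Pascal Bergsträßer, Georg Zetzsche, David Chiang, and Anthony W. Lin. Length generalization bounds for transformers. arXiv:2603.02238, 2026.

Georg Zetzsche, Dietrich Kuske, and Markus Lohrey. On Boolean closed full trios and rational Kripke frames. *Theory of Computing Systems*, 60, 2017.

## A Proof of Proposition 4

Every formula defines a decidable language, because it uses finitely many relations and each is decidable. Condition (A1) holds by the syntax of the logic.

**Lookahead.** We extend the translation of Yang et al. (2025a). It commutes with Boolean connectives. It sends $\sigma$ to true, and sends BOS and all other symbols to false. The temporal cases are
$$\mathrm{next}_\sigma(\mathbf Y\phi)=\phi,\qquad\mathrm{next}_\sigma(\phi\,\mathbf S\,\psi)=\mathrm{next}_\sigma\psi\vee\big(\mathrm{next}_\sigma\phi\wedge(\phi\,\mathbf S\,\psi)\big).$$
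Appending $\sigma$ raises $\#\phi_j$ by one exactly when $\mathrm{next}_\sigma\phi_j$ holds. So we translate $R(\#\phi_1+c_1,\dots,\#\phi_k+c_k)$ as
$$\bigvee_{b\in\{0,1\}^k}\Big(R(\#\phi_1+c_1+b_1,\dots,\#\phi_k+c_k+b_k)\wedge\bigwedge_j(\mathrm{next}_\sigma\phi_j\leftrightarrow b_j)\Big).$$

**Renaming and skipping.** Given $h$, let $e$ be the disjunction of the symbols that $h$ erases. We define $\phi^h$ so that $w\models\phi^h$ exactly when $h(w)\models\phi$. The translation commutes with Boolean connectives and with the relations in $\mathcal R$. The other cases are
$$\sigma^h=e\,\mathbf S\bigvee_{h(\gamma)=\sigma}\gamma,\qquad\text{BOS}^h=e\,\mathbf S\,\text{BOS},\qquad(\mathbf Y\phi)^h=e\,\mathbf S\,(\neg e\wedge\mathbf Y\phi^h),$$
$$(\phi\,\mathbf S\,\psi)^h=\phi^h\,\mathbf S\,\psi^h,\qquad(\#\phi)^h=\#(\neg e\wedge\phi^h).$$

Correctness follows by structural induction. The first three clauses move back to the last position that is not erased. For the fourth, an erased position repeats the preceding truth values of $\phi^h$ and $\psi^h$, and such repetitions do not affect $\mathbf S$. The fifth clause counts each position of $h(w)$ once. ∎

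## B Proof of Theorem 18

### B.1 Tableaux

Let $M$ be a deterministic one-tape Turing machine with input alphabet $\{0,1,\$\}$. A **tableau** of width $\ell$ lists the successive configurations of an accepting computation of $M$. Each configuration occupies $\ell-1$ cells and is followed by a separator $\diamond$. The first configuration consists of a symbol $\triangleright$, then the input, then blanks. Here $\triangleright$ stands for the left end of the tape with the head in its initial state.

There is a partial local rule $\rho$ that computes a cell from the three cells above it. It copies separators and creates no new ones. It is undefined on halting states and whenever the head would move onto a separator.

Put $a_0=\diamond$. A string $a_1a_2\cdots a_n$ whose first separator is $a_\ell$ is a tableau exactly when:

- **(T1)** $a_1\cdots a_\ell$ consists of $\triangleright$, then input symbols, then blanks, then $\diamond$;
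- **(T2)** the string ends in $\diamond$ and contains the accepting state;
- **(T3)** $a_i=\rho(a_{i-\ell-1},a_{i-\ell},a_{i-\ell+1})$ for all $i>\ell$.

Let $L_0$ be the set of all tableaux. For $s\ge1$, let $L_s$ be the set of tableaux of width $2^s$ in which each $a_i$ is preceded by its **address**. The address is the $s$-bit representation of $(i-1)\bmod2^s$, written with two extra symbols. We call these encodings *format $0$* and *format $s$*.

### B.2 The Classifiers

Conditions (T1) and (T2) are definable in $\mathsf{LTL}$, also when address symbols must be skipped. So are the identities of the two preceding tableau symbols, and the test $i>\ell$, which says that a separator has occurred earlier. A UHAT of constant size computes all of these (Yang et al., 2024).

It remains to let the position of $a_i$, for $i>\ell$, attend to the position of $a_{i-\ell+1}$. It can then copy all three arguments of $\rho$ and check (T3). A final $\mathbf H$ operation verifies that no check has failed.

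**With position embeddings.** For $L_0$, one head attends to the first separator and copies its position $\ell$. Put $q=i-\ell+1$. A second head has query $(2q,-1)$ and key $(j,j^2)$. Its score is $q^2-(j-q)^2$, which is uniquely maximized at $j=q<i$. So one fixed UHAT with embeddings $(i,i^2)$ recognizes $L_0$.

**Without position embeddings.** For $L_s$, note that a head with constant scores attends to the previous position. Using $2s+1$ such layers, each position collects the last $2s+2$ tokens.

At each tableau symbol, a Boolean circuit of size $s^{O(1)}$, implemented with ReLUs, makes three checks:

- exactly $s$ address bits immediately precede the symbol;
- the address is zero if these bits follow BOS, and otherwise is the previous address plus one modulo $2^s$;
- the symbol is $\diamond$ exactly when the address is $2^s-1$.

For the lookup, the key at a tableau symbol is its address, written as a vector in $\{\pm1\}^s$. The key at any other position is zero. The query is the current address plus one modulo $2^s$, in the same encoding. The score attains its maximum value $s$ exactly at matching addresses, and the rightmost earlier match is $a_{i-\ell+1}$. So a UHAT of size $s^{O(1)}$ recognizes $L_s$.

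### B.3 The Diagonal Machine

We now choose $M$. It rejects any input that is not of the form
$$1^s\,\$\,d\,\$\,y,\qquad d,y\in\{0,1\}^S,$$
for some $s\ge0$ and $S\ge1$.

For $j\in[S]$, let $u_j$ be the part of a tableau on this input, in format $s$, that precedes the symbol $y_j$. It depends only on $s$, $d$ and $y_1,\dots,y_{j-1}$. It uses only $\triangleright,0,1,\$$ and the two address symbols. We give these six symbols fixed numbers, so $u_j$ can be constructed without reference to $M$.

For each $j$, the machine runs the program $d$ for $S^c$ steps to obtain an estimate $\tilde p_j$ of the probability of $0$ after $u_j$. If no estimate is returned, it uses $\tilde p_j=0$. It accepts exactly when
$$y_j=\mathbb I\{\tilde p_j>1/2\}\qquad\text{for all }j\in[S].$$
The machine runs in time polynomial in its input length. For each $s$ and $d$, it accepts exactly one $y$.

For part (a), choose $s=O(\log S)$ large enough that the computations of $M$ on inputs of length $2S+s+2$ fit in width $2^s$, and put $K_S=L_s$. Every tableau in $L_s$ has an input shorter than $2^s$, so its length is $2^{O(s)}=S^{O(1)}$. For part (b), take $s=0$ and $K=L_0$. In both cases, $|u_j|\le S^2$ for large $S$.

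Let $p$ be an $(S,c)$-cheap model, and let $d$ be its program, padded to length $S$. Consider the prompt that encodes $\triangleright1^s\$d\$$ in format $s$. It has a completion of length $S^{O(1)}$, namely the rest of a tableau for the unique accepted $y$. Every completion begins with the encoding $v$ of this $y$.

If $y_j=0$, then $p(0\mid u_j)\le\tfrac12+\tfrac16=\tfrac23$. If $y_j=1$, then $p(0\mid u_j)>\tfrac12-\tfrac16$, so $p(1\mid u_j)<\tfrac23$. The probability that $p$ continues the prompt with $v$ is therefore at most
$$\prod_{j=1}^Sp(y_j\mid u_j)\le(2/3)^S.$$
So the prompt defeats $p$. ∎
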